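# Edge Inference in Exponential Family Graphical Models: Coverage without Sparsity for Non-binary Nodes

Claude

*Autonomous unpublished manuscript*

## Abstract

Debiased confidence intervals for an edge of a high-dimensional graphical model owe their coverage to sparsity assumptions. We show that coverage needs no such assumption when the two endpoints have known base measures, each with at least three support points. Our interval has at least nominal coverage for every sample size, dimension and parameter value, even when other nodes are unobserved. Suppose in addition that all nodes are observed, that overlap, tail and design conditions hold, and that the endpoint degrees $s_a,s_b$ are at most a small multiple of $n/\log p$. Then the length is at most of order $\{(n^{-1/2}+s_a\log p/n)(n^{-1/2}+s_b\log p/n)\}^{1/2}$, without knowledge of the degrees. For compactly supported families we prove two converses. This length is optimal for degrees up to $\min\{p^{1/3},n/\log^{3/2}p\}$. If an endpoint is binary and $p\ge n^4$, every interval valid on the whole model has unbounded length, even at the empty graph.

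## 1 Introduction

An undirected graphical model records which pairs of variables remain dependent once all other variables are held fixed. When the graph is estimated from data, each reported edge should come with a measure of uncertainty. Ideally that measure stays correct when the assumptions behind the estimator fail.

We consider the pairwise exponential family of Yang et al. [2015]. After each variable is replaced by its sufficient statistic, the law of $X=(X_1,\dots,X_p)$ is

$$
\mathbb P_{\theta^*}(dx)\propto\exp\Big(\sum_k\theta^*_{kk}x_k+\sum_{k<l}\theta^*_{kl}x_kx_l\Big)\prod_k\nu_k(dx_k),\tag{1}
$$

where $\theta^*$ is symmetric. The base measures $\nu_k$ are known, finite on compact sets, and not point masses. A node is *binary* if its base measure has exactly two support points. Ising nodes are binary. Poisson nodes, exponential nodes and Gaussian nodes with known conditional variance are not. The goal is inference on $\theta^*_{ab}$ from $n$ independent observations.

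Wang and Kolar [2016, Theorem 8] give an asymptotically normal estimator of $\theta^*_{ab}$ in this model, with a Wald interval. Its coverage is asymptotic. It rests on eigenvalue and moment conditions, on sparsity of the graph, and on sparsity of a projection vector defined by the Hessian. At degree $s$, arguments of this kind leave a bias of order $s\log p/n$, which must be $o(n^{-1/2})$.

We remove all of these conditions from the coverage statement. The reason this is possible is that errors in the nuisance estimates make a non-binary node look overdispersed. We prove that the bias is bounded by the geometric mean of the two overdispersions, and both can be estimated at rate $n^{-1/2}$ on any graph.

Assumptions are needed only to make the interval short. For non-binary endpoints, under Assumptions 1–3 below and for degrees up to a small multiple of $n/\log p$, its length is $O_P(\ell_n)$, where

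$$
\ell_n=\sqrt{\Big(\frac1{\sqrt n}+\frac{s_a\log p}{n}\Big)\Big(\frac1{\sqrt n}+\frac{s_b\log p}{n}\Big)}.\tag{2}
$$

So the parametric length is retained when $s_a,s_b\lesssim\sqrt n/\log p$, and the interval widens as needed beyond that range. For compactly supported families, and in the ranges stated in Theorem 7, neither the rate (2) nor the restriction to non-binary endpoints can be improved.

**Related work.** Two lines of research are relevant. The first is inference in graphical models, which builds on nodewise estimation [Meinshausen and Bühlmann, 2006, Ravikumar et al., 2010, Yang et al., 2015]. Ren et al. [2015] and Janková and van de Geer [2015] treat Gaussian models, and the former identify the barrier $s\asymp\sqrt n/\log p$. Following Wang and Kolar [2016], Yu et al. [2020] use score matching and relax sparsity of the inverse Hessian to an $\ell_1$ bound. Yang et al. [2018] allow unknown base measures. These guarantees are asymptotic and require a sparse graph. Lin et al. [2026] replace sparsity by other structural conditions for Gaussian partial correlations, but do not cover unrestricted models.

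The second line is honest adaptive inference. For a regression coefficient, Cai and Guo [2017] show that adaptation to sparsity beyond $\sqrt n/\log p$ is impossible when the design covariance and noise level are unknown, and possible when both are known. We assume nothing about the law of the remaining nodes for coverage. Estimating the error of a pilot fit is the idea behind the confidence balls of Robins and van der Vaart [2006] and Nickl and van de Geer [2013]. Liu et al. [2020] test whether the bias of a doubly robust estimator is large, whereas an interval needs an upper bound on that bias.

Several of our tools are borrowed:

- The weights follow doubly robust odds ratio estimation [Chen, 2007, Tchetgen Tchetgen et al., 2010] and resemble interaction screening [Vuffray et al., 2016].
- Overdispersion of mixtures is classical [Shaked, 1980], and convex feasibility over an unknown mixing law appears in Honoré and Tamer [2006].
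- The first-stage analysis follows van de Geer [2008].
- The lower bounds use random neighborhoods, as in Ren et al. [2015] and Cai and Guo [2017].

To our knowledge, the bias inequality of Theorem 5, the resulting interval, the adaptive rate (2), and the separation between binary and non-binary nodes are new.

**Notation.** Write $\langle t\rangle=\min(|t|,1)$, and let $[t]$ be the projection of $t$ onto $[-1,1]$. We take $p\ge3$ and $n=2N$, and $\mathbb E_N$ averages over the second half of the sample. For $j\in\{a,b\}$, the other endpoint is $j'$. The length of an interval $I$ is $|I|$. The positive constants $c$ (small) and $C$ (large) may change between occurrences.

## 2 Methodology

Let $Z$ collect the observed nodes other than $a$ and $b$, and put $\eta_j=\theta^*_{jj}+\sum_{k\ne a,b}\theta^*_{jk}X_k$. Model (1) implies

$$
\mathbb P(X_a\in dx,X_b\in dy\mid Z,\eta_a,\eta_b)\propto e^{\theta^*_{ab}xy+\eta_ax+\eta_by}\,\nu_a(dx)\nu_b(dy).\tag{3}
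$$

Coverage will use only (3), with an arbitrary joint law of $(Z,\eta_a,\eta_b)$. In particular, $\eta_a$ and $\eta_b$ may depend on hidden nodes.

For $j\in\{a,b\}$, fix a compact interval $K_j$ and let $\rho_j$ be the normalized restriction of $\nu_j$ to it. Choose $K_j$ so that $\rho_j$ has at least three support points, or two if $j$ is binary. An affine change of $X_a$ and $X_b$ preserves (1) and (3), and multiplies $\theta^*_{ab}$ by a known factor. We may therefore assume that $\rho_j$ has mean zero and variance one, and that $K_j\subseteq[-B,B]$ with $B\ge1$. Define

$$
A_j(t)=\log\int e^{tx}d\rho_j,\qquad d\rho_{j,t}=e^{tx-A_j(t)}d\rho_j,\qquad q_j(x)=x^2-x\int y^3\rho_j(dy)-1 .
$$

The polynomial $q_j$ is orthogonal to $1$ and $x$ in $L^2(\rho_j)$. The procedure has three steps.

**Step 1.** On the first half of the sample, fit the natural parameter $\xi_j=\theta^*_{ab}X_{j'}+\eta_j$ by $\widetilde\xi_j=\widetilde\theta_jX_{j'}+\widetilde\eta_j(Z)$, for $j\in\{a,b\}$. Any method may be used. Our default is the linear fit that minimizes

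$$
\frac1N\sum_{i\le N}1\{x_{ij}\in K_j\}\{A_j(t_i)-x_{ij}t_i\}+\lambda\sum_{k\ne j}|\beta_k|,\qquad t_i=\beta_0+\sum_{k\ne j}\beta_kx_{ik}.\tag{4}
$$

The intercept $\beta_0$ is not penalized. If no minimizer exists, take $\beta=0$.

**Step 2.** For $j\in\{a,b\}$, define a weight in $[0,1]$ by

$$
W^{(j)}=1\{X_a\in K_a,X_b\in K_b\}\exp\big(-\widetilde\theta_jX_aX_b-\widetilde\eta_aX_a-\widetilde\eta_bX_b-B^2|\widetilde\theta_j|-3B|\widetilde\eta_a|-3B|\widetilde\eta_b|\big).
$$

Let $f(x,y)=(xy,q_a(x),q_b(y))$, with coordinates indexed by $0,a,b$. Compute

$$
\widehat m^{(j)}=\frac{\mathbb E_N[W^{(j)}f(X_a,X_b)]}{\mathbb E_NW^{(j)}},\qquad
\epsilon_j=\frac{3B^2}{\mathbb E_NW^{(j)}}\sqrt{\frac{\log(12/\alpha)}{n}} .
$$

The bias-corrected estimator is $\check\theta_j=\widetilde\theta_j+\widehat m^{(j)}_0$. The other two coordinates of $\widehat m^{(j)}$ measure overdispersion.

**Step 3.** Let $R_{\delta,u,v}$ be the probability measure proportional to $e^{\delta xy+ux+vy}\rho_a(dx)\rho_b(dy)$. Put

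$$
F(\delta,u,v)=\int f\,dR_{\delta,u,v},\qquad \mathcal H(\delta)=\overline{\operatorname{conv}}\{F(\delta,u,v):u,v\in\mathbb R\}.
$$

The compact sets $\mathcal H(\delta)\subset\mathbb R^3$ depend only on $\rho_a$ and $\rho_b$. We report the smallest closed interval $\widehat{\mathrm{CI}}$ containing

$$
\big\{t:\ \operatorname{dist}_\infty\big(\widehat m^{(j)},\mathcal H(t-\widetilde\theta_j)\big)\le\epsilon_j\ \text{ for both }j\in\{a,b\}\big\}.\tag{5}
$$

If all weights vanish, we report $\mathbb R$.

Here is the intuition, which the next section makes precise. Write

$$
\delta_j=\theta^*_{ab}-\widetilde\theta_j,\qquad u=\eta_a-\widetilde\eta_a,\qquad v=\eta_b-\widetilde\eta_b .
$$

After weighting, $(X_a,X_b)$ follows a mixture of the laws $R_{\delta_j,u,v}$ over the unknown errors $(u,v)$. Near the origin, the bias $F_0-\delta$ is at most of order $(|u|+|\delta|)(|v|+|\delta|)$. For non-binary nodes, $F_a$ and $F_b$ have exact orders $u^2+\delta^2$ and $v^2+\delta^2$. The data therefore reveal a bound on the bias. For a binary node, $q_j$ vanishes on the support and this information is lost.

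## 3 Theoretical Properties

We begin with the conditions used to bound the length. None of them is used for coverage. Fix $M\ge1$ and $\kappa\in(0,1]$, and let

$$
\mathcal O=\{|\eta_a|\le M,\ |\eta_b|\le M,\ X_a\in K_a,\ X_b\in K_b\}.
$$

**Assumption 1** (Overlap). *$|\theta^*_{ab}|\le M$ and $\mathbb P(\mathcal O)\ge\kappa$.*

**Assumption 2** (Tails). *Model (1) holds, all nodes are observed, and $\mathbb Ee^{|X_k|/M}\le2$ for every $k$.*

Let $U_j=(1,(X_k-\mathbb EX_k)_{k\ne j})$, and let $S_j$ index the intercept and the neighbors of $j$. Let $s_j\ge1$ be an upper bound on the degree of $j$, and put $L_j=\max(1,\sum_{k\ne j}|\theta^*_{jk}|)$.

**Assumption 3** (Restricted small ball). *For $j\in\{a,b\}$ and every $\Delta$ with $\|\Delta_{S_j}\|_2=1$ and $\|\Delta_{S_j^c}\|_1\le3\|\Delta_{S_j}\|_1$, we have $\mathbb P(\mathcal O,\ |\Delta^TU_j|\ge\kappa)\ge\kappa$.*

Assumption 3 is a population analogue of a restricted eigenvalue condition. Nothing is assumed about the inverse Hessian. In Theorems 4–6, constants depend only on $\rho_a,\rho_b,B,M,\kappa$, and on $C_\lambda$ when (4) is used.

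We measure a pilot by its prediction risk, computed with the first half of the sample held fixed:

$$
\mathcal E_j=\mathbb E\big[1\{X_j\in K_j\}\,\mathrm{KL}(\rho_{j,\xi_j}\,\|\,\rho_{j,\widetilde\xi_j})\big].
$$

The first result concerns Step 1.

**Theorem 4.** *Suppose Assumptions 1 and 2 hold. Use (4) with $\lambda=C_\lambda\sqrt{\log p/N}$, where $C_\lambda$ is a large enough constant. Let $r_j=L_j\sqrt{\log p/n}$. If Assumption 3 also holds, one may instead take $r_j=s_j\log p/n$. If $r_j\le c$, then $\mathcal E_j\le Cr_j$ with probability at least $1-p^{-3}$.*

The next result concerns the moments in Step 2. It holds for mixtures over arbitrarily large nuisance errors.

**Theorem 5.** *Suppose $a$ and $b$ are non-binary. For every $\delta\in\mathbb R$ and every $m\in\mathcal H(\delta)$, we have $m_a,m_b\ge0$ and*

$$
\big|m_0-[\delta]\big|\le C\sqrt{m_am_b}+C\langle\delta\rangle(m_a+m_b),\tag{6}
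$$

*where $C$ depends only on $\rho_a$ and $\rho_b$.*

These two results lead to the main theorem.

**Theorem 6** (Coverage and adaptive length). *Let $\alpha,\gamma\in(0,1)$ and $\zeta=\sqrt{\log(12/(\alpha\gamma))/n}$.*

*(i) For every $N$ and $p$, every choice of pilots, and every law satisfying (3),*
$$
\mathbb P(\theta^*_{ab}\in\widehat{\mathrm{CI}})\ge1-\alpha .
$$

*(ii) Suppose $a$ and $b$ are non-binary, and that (3) and Assumption 1 hold. Condition on the first half of the sample. If $\mathcal E_a,\mathcal E_b,\zeta\le c$, then with probability at least $1-\gamma$ every $t\in\widehat{\mathrm{CI}}$ satisfies*
$$
|t-\theta^*_{ab}|\le C\sqrt{(\mathcal E_a+\zeta)(\mathcal E_b+\zeta)} .
$$

*(iii) Suppose $a$ and $b$ are non-binary, the conditions of Theorem 4 hold for both endpoints, and $\zeta\le c$. With probability at least $1-\gamma-2p^{-3}$,*
$$
|\widehat{\mathrm{CI}}|\le C\sqrt{(r_a+\zeta)(r_b+\zeta)} .
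$$

*(iv) Let the endpoints be binary or not. Suppose Assumptions 1–3 hold, and use the pilots of Theorem 4. If $n,p\to\infty$, $s_a\le s_b\le cn/\log p$ and $\sqrt{s_as_b}\,\log p=o(\sqrt n)$, then, uniformly over such models,*
$$
\frac{\sqrt N(\check\theta_a-\theta^*_{ab})}{\widehat\sigma}\to_{\mathcal D}N(0,1),\qquad
\widehat\sigma^2=\frac{\mathbb E_N\big[(W^{(a)})^2(X_aX_b-\widehat m^{(a)}_0)^2\big]}{(\mathbb E_NW^{(a)})^2}.
$$

Parts (i)–(iii) are the main improvement. For fixed $\alpha$ and $\gamma$, part (iii) gives the rate (2) under Assumption 3. If $L_a$ and $L_b$ are bounded, it gives length $O(\sqrt{\log p/n})$ with no degree or design condition. Since (i) holds at every level, replacing $\alpha$ by $\alpha/p^2$ gives simultaneous coverage of all edge parameters throughout model (1).

Part (iv) recovers asymptotic normality without a sparse projection vector. It follows the familiar product-rate argument for doubly robust estimators [Chernozhukov et al., 2018].

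We close the section with the converses.

**Theorem 7** (Lower bounds). *Let all nodes other than $a,b$ have a common base measure $\nu$. Let $\nu_a,\nu_b,\nu$ be probability measures on $[-B,B]$ with mean zero and variance one, and take $K_a=K_b=[-B,B]$. Let $\alpha\le1/8$. Let $I$ be any interval, computed from all $p$ nodes, with $\mathbb P_\theta(\theta_{ab}\in I)\ge1-\alpha$ for every $\theta$.*

*(i) There are $c,M,\kappa,p_0$, depending only on the base measures, with the following property. If $p\ge p_0$ and the integers $s_a,s_b$ lie in $[1,\min\{p^{1/3},n/\log^{3/2}p\}]$, then some $\theta$ with endpoint degrees at most $s_a,s_b$ satisfies Assumptions 1–3 and has*
$$
\mathbb P_\theta(|I|\ge c\,\ell_n)\ge1/2 .
$$

*(ii) If $a$ or $b$ is binary and $p\ge n^4$, then for every fixed $\tau>0$,*
$$
\liminf_{n\to\infty}\mathbb P_{\theta=0}(|I|\ge\tau)\ge1-2\alpha .
$$

Thus, for these families with $p\ge n^4$ and $\log p=O(\sqrt n)$, an interval valid on the whole model can have root-$n$ length at bounded-degree models satisfying Assumptions 1–3 if and only if neither endpoint is binary.

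## 4 Illustration

We give two analytic examples and report no simulations.

**Gaussian graphical model.** Here the mechanism has a closed form, without windows. Take $\nu_a=\nu_b=N(0,1)$. Under (3), $X_a\pm X_b$ is conditionally normal with variance $2/(1\mp\theta^*_{ab})$. Predict $X_a\pm X_b$ by any function of $Z$ fitted on the first half, and let $\mathrm{RSS}_\pm$ be the residual sums of squares on the second half.

Conditionally, $(1\mp\theta^*_{ab})\mathrm{RSS}_\pm/2$ is a noncentral $\chi^2_N$ variable, so it is stochastically larger than a central one. If $\chi$ is the $\alpha/2$ quantile of $\chi^2_N$, then

$$
\big[\,2\chi/\mathrm{RSS}_--1,\ \ 1-2\chi/\mathrm{RSS}_+\,\big]
$$

has coverage at least $1-\alpha$. Larger residuals only widen it.

**Poisson graphical model.** Suppose the edge parameters are nonpositive and $\sum_l|\theta^*_{kl}|\le M_0$ for every $k$. Use the windows $[0,2]$. Standardization changes only constants, so we argue with raw counts.

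Each $X_k$ is stochastically dominated by a Poisson$(e^{M_0})$ variable. This gives Assumption 2 and $\mathbb E|\eta_j|\le C$. For large $M$, the event $\{|\eta_a|,|\eta_b|\le M\}$ therefore has probability close to one. On that event, each of the values $(0,0),(0,1),(1,0)$ of $(X_a,X_b)$ has conditional probability bounded below. So Assumption 1 holds, and the length is $O_P(\sqrt{\log p/n})$ when $\log p\le cn$, whatever the degrees.

If $s_a$ and $s_b$ are bounded, Assumption 3 holds as well. Take $j=a$ and $T=\Delta^TU_a$. The cone condition gives $\|\Delta\|_1\le C$. Jensen's inequality gives $\mathbb E\operatorname{Var}(X_k\mid X_{\setminus k})\ge c$, so
$$
\mathbb ET^2\ge\Delta_0^2+c\max_{k\ne0}\Delta_k^2\ge c .
$$
Write $T=T'(Z)+\Delta_bX_b$. The variable $T'^2+\Delta_b^2$ has mean at least $c$ and second moment at most $C$. By the Paley–Zygmund inequality it exceeds $c$ with probability at least $c$. For large $M$ this remains true after intersecting with $\{|\eta_a|,|\eta_b|\le M\}$. On the intersection, one of the values $(0,0),(0,1)$ gives $|T|\ge c$. The case $j=b$ is symmetric. The length is then $O_P(n^{-1/2}+\log p/n)$, with no weak-dependence condition.

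## 5 Conclusion

For non-binary endpoints with known base measures, the data bound the bias of a debiased edge estimator. This yields finite-sample coverage on the whole model, and adaptive length under Assumptions 1–3.

The result has limits. Knowledge of the endpoint base measures is essential to the construction, so Gaussian nodes with unknown conditional variances are not covered. The constants are conservative, and we make no efficiency claim. The lower bounds are proved only for compactly supported families.

## Appendix

### A Properties of the tilted measures

The density of $\rho_{j,t}$ with respect to $\rho_j$ is at least $e^{-2B|t|}$. Together with the bounded support, this gives

$$
e^{-2B|t|}\le A_j''(t)\le B^2,\qquad |A_j'(t)|\le B^2\langle t\rangle,\qquad \mathrm{TV}(\rho_{j,t},\rho_j)\le2B\langle t\rangle.\tag{7}
$$

**Lemma 8.** *The following hold for all real arguments.*

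*(a) $|F_0(\delta,u,v)-\delta|\le C(|\delta|+\langle u\rangle)(|\delta|+\langle v\rangle)$.*

*(b) $\mathrm{KL}(\rho_{j,s}\|\rho_{j,t})\ge c\,e^{-2B\min(|s|,|t|)}\langle s-t\rangle^2$.*

*(c) $\int\langle u+\delta y\rangle^2\rho_j(dy)\ge c\min(u^2+\delta^2,1)$.*

*(d) If $j$ is non-binary, then $D_j(t)=\int q_j\,d\rho_{j,t}$ satisfies $c\langle t\rangle^2\le D_j(t)\le C\langle t\rangle^2$.*

*Proof.* (a) By (7), $|F_0(0,u,v)|=|A_a'(u)A_b'(v)|\le C\langle u\rangle\langle v\rangle$. The derivative $\partial_\delta F_0$ is the variance of $xy$ under $R_{\delta,u,v}$. It is bounded and equals one at the origin. Its gradient consists of third cumulants of bounded variables, so it is bounded too. Hence $|\partial_\delta F_0-1|\le C(|\delta|+\langle u\rangle+\langle v\rangle)$. Integrate in $\delta$.

(b) The divergence is the integral of $|t-r|A_j''(r)$ over $r$ between $s$ and $t$. Restrict the integral to the subinterval of length $\langle s-t\rangle$ adjacent to the endpoint of smaller absolute value, and use (7).

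(c) If $u^2+\delta^2\le1$, then $\langle u+\delta y\rangle\ge|u+\delta y|/(1+B)$ on the support, and $\int(u+\delta y)^2d\rho_j=u^2+\delta^2$. The left side of (c) does not decrease when $(u,\delta)$ is scaled up, which gives the general case.

(d) Drop the index $j$. Since $q(0)=-1$, the polynomial $q$ has real roots $z_1<z_2$. Let $l$ be the affine function that agrees with $e^{tx}$ at these roots. The interpolation remainder formula gives $e^{tx}-l(x)=\frac12t^2e^{tz}q(x)$, for some $z=z(x,t)$ in the convex hull of $\{x,z_1,z_2\}$. Since $q$ is orthogonal to $l$,

$$
D(t)=\tfrac12t^2e^{-A(t)}\int q(x)^2e^{tz(x,t)}\rho(dx).
$$

There are at least three support points, so $\int q^2d\rho>0$. Thus $D(t)/t^2$ is bounded above and away from zero on bounded sets.

As $t\to\pm\infty$, $D(t)\to q(x_\pm)$, where $x_-$ and $x_+$ are the extreme points of the support. Orthogonality gives $\int(x-z_1)^2(x-z_2)d\rho=0$. If $x_+\le z_2$, the integrand is nonpositive, so the support lies in $\{z_1,z_2\}$, a contradiction. Hence $x_+>z_2$, and likewise $x_-<z_1$. Both limits are therefore positive and finite. ∎

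### B Proof of Theorem 4

Drop the index $j$. Because the intercept is unpenalized, centering the covariates does not change the fit. We may thus write $\xi=\beta^{*T}U$ and $\widetilde\xi=(\beta^*+\widehat\Delta)^TU$. A prime on a vector removes its intercept coordinate.

Let $l_\Delta$ be the loss of one observation at $\beta^*+\Delta$ minus its loss at $\beta^*$. Given the other nodes and $X_j\in K_j$, the law of $X_j$ is $\rho_{j,\xi}$. So $\mathcal E(\Delta)=\mathbb El_\Delta$ is the prediction risk of $\beta^*+\Delta$. It is convex and vanishes at zero. Since $|\xi|\le M(B+1)$ on $\mathcal O$, Lemma 8(b) gives

$$
\mathcal E(\Delta)\ge c\,\mathbb E[1_{\mathcal O}\langle\Delta^TU\rangle^2].\tag{8}
$$

*Empirical process.* Let $\Xi(r)$ be the supremum, over $\|\Delta\|_1\le r$, of the absolute difference between the first-half average of $l_\Delta$ and its mean.

We use the contraction inequality [Ledoux and Talagrand, 1991, Theorem 4.12]. For independent random signs $\varepsilon_i$, 1-Lipschitz functions $\varphi_i$ with $\varphi_i(0)=0$, a bounded set $\mathcal T$, and a nonnegative convex increasing $\Phi$, it states that

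$$
\mathbb E\Phi\Big(\tfrac12\sup_{t\in\mathcal T}\Big|\sum_i\varepsilon_i\varphi_i(t_i)\Big|\Big)\le\mathbb E\Phi\Big(\sup_{t\in\mathcal T}\Big|\sum_i\varepsilon_it_i\Big|\Big).
$$

Our loss is $2B$-Lipschitz in $\Delta^TU$. Symmetrization, contraction and Assumption 2 give, for $0<t\le c$,

$$
\mathbb Ee^{tN\Xi(r)/r}\le\mathbb E\exp\Big(8Bt\Big\|\sum_{i\le N}\varepsilon_iU^{(i)}\Big\|_\infty\Big)\le2pe^{CNt^2},
$$

where $U^{(i)}$ is the $i$th observation of $U$. The choice $t=\sqrt{\log p/N}$ is allowed because $r_j\le c$. For any fixed $r$, Markov's inequality then gives $\Xi(r)\le C_1r\sqrt{\log p/N}$ with probability at least $1-p^{-3}$.

Choose a constant $T\ge2$ with $10\max_k\mathbb E|U_k|/T\le\kappa/2$, and require $C_\lambda\ge(T+5)C_1$. We work on the resulting event $\Xi(r)\le\lambda r/(T+5)$.

Let $H(\Delta)$ be the objective (4) at $\beta^*+\Delta$ minus its value at $\beta^*$. For $\|\Delta\|_1\le r$,

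$$
H(\Delta)\ge\mathcal E(\Delta)-\Xi(r)+\lambda\big(\|\beta^{*\prime}+\Delta'\|_1-\|\beta^{*\prime}\|_1\big).\tag{9}
$$

Suppose $H>0$ on the boundary of a compact convex neighborhood of zero contained in $\{\|\Delta\|_1\le r\}$. By convexity, minimizers exist and lie in that neighborhood. Then (9) gives $\mathcal E(\widehat\Delta)\le2\lambda r$. It remains to find such a neighborhood in each case.

*The bound in terms of $L$.* Use $\{\|\Delta'\|_1\le5L,\ |\Delta_0|\le TL\}$ and $r=(T+5)L$, so that $\Xi(r)\le\lambda L$.

If $\|\Delta'\|_1=5L$, then (9) gives $H\ge2\lambda L>0$. If $|\Delta_0|=TL$, Markov's inequality gives $\mathbb P(|\Delta^TU|<1)\le\kappa/2$. Then (8) and (9) give $H\ge c-2\lambda L$, which is positive when $r_j$ is small.

*The bound in terms of $s$.* Use the $\ell_1$ ball of radius $r=C_2\lambda s$. Suppose $\|\Delta\|_1=r$ and $H(\Delta)\le0$. By (9),

$$
\mathcal E(\Delta)+\lambda r/2\le2\lambda\|\Delta_S\|_1 .
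$$

Hence $r\le4\|\Delta_S\|_1$, so $\Delta$ lies in the cone of Assumption 3. Put $h=\|\Delta_S\|_2$. For $h\le1$, (8) and Assumption 3 give $\mathcal E(\Delta)\ge ch^2$. For $h>1$, convexity gives $\mathcal E(\Delta)\ge h\,\mathcal E(\Delta/h)\ge ch$. Since $|S|\le2s$,

$$
c\min(h^2,h)\le2\lambda\sqrt{2s}\,h .
$$

For small $\lambda^2s$ this forces $h\le C\lambda\sqrt s$. So $r\le4\sqrt{2s}\,h\le C_3\lambda s$, with $C_3$ independent of $C_2$. Taking $C_2>C_3$ gives a contradiction. ∎

### C Proof of Theorem 5

For fixed $\delta$, the vectors that satisfy $m_a,m_b\ge0$ and (6) form a closed convex set, because $\sqrt{m_am_b}$ is concave. So it suffices to treat $m=F(\delta,u,v)$.

Write $R=R_{\delta,u,v}$. Under $R$, the law of $x$ given $y$ is $\rho_{a,u+\delta y}$, and the law of $y$ given $x$ is $\rho_{b,v+\delta x}$. Lemma 8(d) gives, up to constant factors,

$$
F_a\asymp\int\langle u+\delta y\rangle^2dR,\qquad F_b\asymp\int\langle v+\delta x\rangle^2dR.\tag{10}
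$$

In particular, both are nonnegative.

*Case $\delta^2+u^2+v^2\le1$.* The density of $R$ with respect to $\rho_a\otimes\rho_b$ is bounded below. By (10) and Lemma 8(c), $F_a\ge c(u^2+\delta^2)$ and $F_b\ge c(v^2+\delta^2)$. Lemma 8(a) now gives $|F_0-\delta|\le C\sqrt{F_aF_b}$, and here $\delta=[\delta]$.

*Case $\delta^2+u^2+v^2>1$.* By symmetry, assume $u^2+\delta^2>1/2$. The $y$-marginal of $R$ is a mixture of the laws $\rho_{b,v+\delta x}$. By (7) and (10), it is within $C\sqrt{F_b}$ of $\rho_b$ in total variation. Therefore

$$
c\le\int\langle u+\delta y\rangle^2\rho_b(dy)\le CF_a+C\sqrt{F_b},
$$

so $\max(F_a,F_b)\ge c$. Next, (7) and (10) give

$$
|F_0|=\Big|\int yA_a'(u+\delta y)\,dR\Big|\le C\sqrt{F_a},
$$

and likewise $|F_0|\le C\sqrt{F_b}$. Together with the lower bound on the maximum, this yields $|F_0|\le C\sqrt{F_aF_b}$. The same lower bound gives $|[\delta]|=\langle\delta\rangle\le C\langle\delta\rangle(F_a+F_b)$. Adding the last two inequalities proves (6). ∎

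### D Proof of Theorem 6

Throughout, condition on the first half of the sample, and let $\mathcal G=\sigma(Z,\eta_a,\eta_b)$.

**Part (i).** Fix $j$ and write $W=W^{(j)}$. Multiplying (3) by $W$ gives a positive, $\mathcal G$-measurable multiple of $R_{\delta_j,u,v}$. Thus $\mathbb EW>0$ and $\mathbb E[Wf\mid\mathcal G]=\mathbb E[W\mid\mathcal G]\,F(\delta_j,u,v)$. It follows that

$$
m^{(j)}:=\frac{\mathbb E[Wf]}{\mathbb EW}=\frac{\mathbb E[WF(\delta_j,u,v)]}{\mathbb EW}\in\mathcal H(\delta_j).\tag{11}
$$

Since $|\int y^3d\rho_k|\le B$ for $k\in\{a,b\}$, each coordinate of $f$ has oscillation at most $3B^2$ on $[-B,B]^2$. As $0\le W\le1$, each centered variable $W(f_k-m_k^{(j)})$ lies in an interval of length $3B^2$. By Hoeffding's inequality, with probability at least $1-\alpha/6$,

$$
\big|\mathbb E_N[W(f_k-m^{(j)}_k)]\big|\le3B^2\sqrt{\log(12/\alpha)/n}.
$$

Take a union bound over the six pairs $(j,k)$. On the resulting event, either all weights vanish or $\|\widehat m^{(j)}-m^{(j)}\|_\infty\le\epsilon_j$ for both $j$. In both cases $\theta^*_{ab}\in\widehat{\mathrm{CI}}$, by (11). ∎

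The remaining parts use the following lemma.

**Lemma 9.** *Suppose (3) and Assumption 1 hold, and $\mathcal E_a,\mathcal E_b\le c$. For $j\in\{a,b\}$ and $W=W^{(j)}$,*

$$
\delta_j^2\le C\mathcal E_j,\qquad \mathbb EW\ge c,\qquad \inf_{t\in\mathbb R}\mathbb E[W^2(X_aX_b-t)^2]\ge c,
$$

$$
|m_0^{(j)}-\delta_j|\le C\sqrt{(\mathcal E_a+\mathcal E_j)(\mathcal E_b+\mathcal E_j)}.\tag{12}
$$

*If both endpoints are non-binary, then also $m^{(j)}_k\le C(\mathcal E_k+\mathcal E_j)$ for $k\in\{a,b\}$.*

*Proof.* Given $\mathcal G$ and $\mathcal O$, the pair $(X_a,X_b)$ has law $R_{\theta^*_{ab},\eta_a,\eta_b}$. Its density with respect to $\rho_a\otimes\rho_b$ is at least $c$. Since $\xi_a-\widetilde\xi_a=u+\delta_aX_b$, Lemma 8(b) and (c) give

$$
\mathcal E_a\ge c\,\mathbb E[1_{\mathcal O}\langle u+\delta_aX_b\rangle^2]\ge c\,\mathbb E[1_{\mathcal O}\min(u^2+\delta_a^2,1)].
$$

For small $\mathcal E_a$, this yields $\delta_a^2\le C\mathcal E_a\le1$ and $\mathbb P(\mathcal O,|u|>1)\le\kappa/4$. The same holds for $b$.

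Hence $\mathcal O\cap\{|u|,|v|\le1\}$ has probability at least $\kappa/2$. On this event all pilots are bounded by $M+1$, so $W\ge c$. This proves $\mathbb EW\ge c$. The lower bound on $\mathbb E[W^2(X_aX_b-t)^2]$ follows from the density bound and $\int(xy-t)^2d\rho_ad\rho_b=1+t^2$.

Where $W>0$, we have $|X_b|\le B$ and so $|\widetilde\xi_a|\le|\widetilde\eta_a|+B(M+1)$. Thus

$$
W\le1\{X_a\in K_a,X_b\in K_b\}\,e^{-2B|\widetilde\eta_a|}\le C\,1\{X_a\in K_a\}\,e^{-2B|\widetilde\xi_a|}.
$$

By Lemma 8(b), $\mathbb E[W\langle u+\delta_aX_b\rangle^2]\le C\mathcal E_a$. Since $\delta_a^2\le C\mathcal E_a$, we get $\mathbb E[W\langle u\rangle^2]\le C\mathcal E_a$. Similarly, $\mathbb E[W\langle v\rangle^2]\le C\mathcal E_b$.

Now (12) follows from (11), Lemma 8(a) and the Cauchy–Schwarz inequality. For the last claim, (10) gives $F_a\le C(\langle u\rangle^2+\delta_j^2)$ and $F_b\le C(\langle v\rangle^2+\delta_j^2)$. Insert these in (11). ∎

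**Part (ii).** Put $e_k=\mathcal E_k+\zeta$, and label the endpoints so that $e_a\le e_b$. We use only the constraint $j=a$ in (5), and drop the superscript.

By Hoeffding's inequality, with probability at least $1-\gamma$,

$$
|\mathbb E_NW-\mathbb EW|\le\zeta,\qquad\max_k|\mathbb E_N[W(f_k-m_k)]|\le3B^2\zeta .
$$

Since $\mathbb EW\ge c$ and $\zeta$ is small, this event implies $\epsilon_a+\|\widehat m-m\|_\infty\le C\zeta$.

Let $t$ belong to the set (5), and put $d=t-\widetilde\theta_a$. There is $g\in\mathcal H(d)$ with $\|g-m\|_\infty\le C\zeta$. Lemma 9 gives

$$
g_a\le Ce_a,\qquad g_b\le Ce_b,\qquad|g_0-\delta_a|\le C\sqrt{e_ae_b},\qquad|g_0|\le C\sqrt{e_a}.
$$

Applying Theorem 5 to $g$ gives $\langle d\rangle\le C\sqrt{e_a}+Ce_b\langle d\rangle$. For small $e_b$ we obtain $\langle d\rangle\le C\sqrt{e_a}<1$, so $[d]=d$. Applying Theorem 5 once more,

$$
|d-g_0|\le C\sqrt{e_ae_b}+C\sqrt{e_a}\,e_b\le C\sqrt{e_ae_b}.
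$$

Hence $|t-\theta^*_{ab}|=|d-\delta_a|\le C\sqrt{e_ae_b}$. The bound extends to the closed convex hull of (5), which is $\widehat{\mathrm{CI}}$. ∎

**Part (iii).** Combine part (ii) with Theorem 4. ∎

**Part (iv).** By Theorem 4, $\mathcal E_j\le Cs_j\log p/n$ for both endpoints, outside an event of probability $2p^{-3}\to0$. Take $W=W^{(a)}$ and $m=m^{(a)}$. Then

$$
\check\theta_a-\theta^*_{ab}=\frac{\mathbb E_N[W(X_aX_b-m_0)]}{\mathbb E_NW}+(m_0-\delta_a).
$$

By (12), the last term is $O(\sqrt{s_as_b}\log p/n)=o(n^{-1/2})$. The summands in the numerator are independent, centered and uniformly bounded. By Lemma 9 their variance is at least $c$, and $\mathbb EW\ge c$.

The Berry–Esseen theorem gives a uniform normal approximation for the standardized numerator. By Chebyshev's inequality, $\mathbb E_NW$, $\widehat m_0$ and $\mathbb E_N[W^2(X_aX_b-\widehat m_0)^2]$ differ from their population counterparts by $O_P(n^{-1/2})$, uniformly. Slutsky's lemma completes the proof. ∎

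### E Proof of Theorem 7

Let $\Lambda$ be the cumulant generating function of $\nu$. Then $0\le\Lambda''\le B^2$ and $|\Lambda'(t)-t|\le Ct^2$. For $0\le h'\le2h$ and $|x|,|y|\le B$, it follows that

$$
\big|\Lambda(h'x+hy)-\Lambda(hy)-hh'xy-\tfrac12h'^2x^2\big|\le Ch'h^2,\qquad\big|\Lambda(hx)-\tfrac12h^2x^2\big|\le Ch^3.\tag{13}
$$

**Hiding the neighbors.** We use parameters of the following form. Apart from $\theta_{aa},\theta_{bb},\theta_{ab}$, the only nonzero entries are $\theta_{ak},\theta_{bk}\in[0,2h]$, for $k$ in a set $J$ of $d$ other nodes.

Given $(X_a,X_b)=(x,y)$, the other nodes are independent tilts of $\nu$, with natural parameters $t_k=\theta_{ak}x+\theta_{bk}y$. Up to a constant, the marginal law $\pi_\theta$ of $(X_a,X_b)$ has log density

$$
\psi_\theta(x,y)=\theta_{aa}x+\theta_{bb}y+\theta_{ab}xy+\sum_k\Lambda(t_k)
$$

with respect to $\nu_a\otimes\nu_b$. Put $Q_\theta=\pi_\theta\otimes\nu^{\otimes(p-2)}$. Let $\overline P_\theta$ be the average of $\mathbb P_\theta^{\otimes n}$ over all relabelings of the other $p-2$ nodes.

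Consider two relabelings, with sets $J,J'$ and natural parameters $t_k,t_k'$. The inner product of their one-observation likelihood ratios in $L^2(Q_\theta)$ is

$$
\int\exp\Big(\sum_k\{\Lambda(t_k+t_k')-\Lambda(t_k)-\Lambda(t_k')\}\Big)d\pi_\theta\le\exp(16B^4h^2|J\cap J'|),
$$

because each summand is at most $B^2|t_kt_k'|$.

For independent uniform relabelings, $|J\cap J'|$ is hypergeometric. Its moment generating function is at most that of a Binomial$(d,d/(p-2))$ variable [Hoeffding, 1963, Theorem 4]. Therefore

$$
1+\chi^2(\overline P_\theta\,\|\,Q_\theta^{\otimes n})\le\exp\Big(\frac{d^2}{p-2}\,e^{16B^4nh^2}\Big).\tag{14}
$$

For two such parameters $\theta$ and $\theta'$, Hoeffding's lemma and Pinsker's inequality give

$$
\mathrm{TV}(Q_\theta^{\otimes n},Q_{\theta'}^{\otimes n})\le\tfrac12\sqrt n\,\inf_{z\in\mathbb R}\|\psi_\theta-\psi_{\theta'}-z\|_\infty,\tag{15}
$$

where the norm is taken over the support. Coverage holds under every relabeling, so

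$$
\overline P_\theta\big(|I|\ge|\theta_{ab}-\theta'_{ab}|\big)\ge1-2\alpha-\mathrm{TV}(\overline P_\theta,\overline P_{\theta'}).\tag{16}
$$

In the constructions below, unspecified entries are zero.

**Part (i).** Assume $s_a\le s_b$, put $e_j=n^{-1/2}+s_j\log p/n$, and let $c_1$ be a small constant.

If $s_b\log p\le\sqrt n$, then $\ell_n\le2n^{-1/2}$. Take $\theta=0$ and $\theta'_{ab}=c_1n^{-1/2}$. The length bound follows from (15) and (16), with $d=0$.

Otherwise, define $h$, $h'$ and $\tau$ by

$$
h^2=c_1\log p/n,\qquad s_bh'^2=s_ah^2+c_1n^{-1/2}=c_1e_a,\qquad\tau=s_bhh' .
$$

Then $h'^2\le2h^2$ and $\tau=c_1\sqrt{e_as_b\log p/n}\ge c_1\ell_n/\sqrt2$. Consider two parameters.

- Under $\theta$, nodes $a$ and $b$ are joined to disjoint sets of $s_a$ and $s_b$ nodes, all with weight $h$.
- Under $\theta'$, nodes $a$ and $b$ are joined to the same $s_b$ nodes, with weights $h'$ and $h$ respectively, and $\theta'_{ab}=-\tau$.

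By (13) and $s_b\log^{3/2}p\le n$,

$$
\|\psi_\theta-\psi_{\theta'}\|_\infty\le\tfrac12B^2(s_bh'^2-s_ah^2)+Cs_bh^3\le Cc_1n^{-1/2}.
$$

In (14) we have $d\le2p^{1/3}$, and $e^{16B^4nh^2}\le p^{1/6}$ for small $c_1$. So both chi-square divergences are $O(p^{-1/6})$. With (15), this gives $\mathrm{TV}(\overline P_\theta,\overline P_{\theta'})\le1/4$ for small $c_1$ and large $p_0$. By (16), some relabeling of $\theta$ has $\mathbb P_\theta(|I|\ge\tau)\ge1/2$.

It remains to check Assumptions 1–3 at $\theta$. The same check covers $\theta=0$. Take $M=2B$, which gives Assumption 2.

We have $s_bh^2\le c_1$, so $\pi_\theta$ has density $1+O(c_1)$. Given $(X_a,X_b)$, the other nodes are bounded and independent. Their conditional variances are $1+O(\sqrt{c_1})$, and the squares of their conditional means sum to $O(c_1)$. For every $\Delta$ with $\|\Delta\|_2=1$, it follows that

$$
\mathbb E(\Delta^TU_j)^2=1+O(\sqrt{c_1}),\qquad\mathbb E(\Delta^TU_j)^4\le C .
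$$

The Paley–Zygmund inequality gives $\mathbb P(|\Delta^TU_j|\ge1/2)\ge c_2$, with $c_2$ independent of small $c_1$. By scaling, this holds whenever $\|\Delta\|_2\ge1$. Also $\mathbb E\eta_j^2\le Cc_1$, so $\mathbb P(\mathcal O^c)\le Cc_1\le c_2/2$. Assumptions 1 and 3 therefore hold with $\kappa=c_2/2$.

**Part (ii).** Suppose $b$ is binary. Put

$$
h=n^{-3/5},\qquad d=\lceil n^{9/5}\rceil,\qquad h'=\tau/(dh),
$$

so that $h'\le h$ for large $n$. Under $\theta'$, join $a$ and $b$ to the same $d$ nodes, with weights $h'$ and $h$ respectively, and set $\theta'_{ab}=-\tau$. Choose $\theta'_{bb}$ so that $\theta'_{bb}y+d\Lambda(hy)$ takes the same value at both support points of $\nu_b$.

By (13), $\psi_{\theta'}$ differs from a constant by at most

$$
C(dh'^2+dh'h^2)=C\Big(\frac{\tau^2}{dh^2}+\tau h\Big)=O(n^{-3/5}).
$$

So the bound (15), with $\theta=0$, tends to zero. Since $p\ge n^4$ and $nh^2\to0$, the exponent in (14) is $O(n^{-2/5})$. Hence $\mathrm{TV}(\mathbb P_0^{\otimes n},\overline P_{\theta'})\to0$, and (16) completes the proof. ∎
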